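\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Variance collapse of the multivariate folded normal MLE]
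{Variance Collapse of the Multivariate Folded Normal MLE:\\
a Consistency Threshold of Order $d^5$ at the Standard Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study maximum likelihood in the $d$-variate folded normal model, where only the coordinatewise absolute values of a Gaussian vector are observed and both its mean and its covariance are unknown. The data are $n$ draws from the folded standard Gaussian, and $d\to\infty$. We show that, with probability tending to one, (i) for $d^3\le n\le d^5/2$, every maximizer is at Euclidean orbit distance more than $1/2$ from the truth, and (ii) for $d^{5-\delta}\le n\le d^5/2$ with $\delta\in(0,1/5]$ fixed, every maximizer has a covariance eigenvalue of at most $\exp(-d^{1-3\delta})$, although the likelihood is bounded and the true covariance is the identity. Conversely, (iii) the maximizers are orbit-Hausdorff consistent whenever $n/d^5\to\infty$. A model with about $d^2/2$ parameters therefore has a consistency threshold of exact order $d^5$. The collapse comes from number partitioning over the hidden signs. All three conclusions persist under a ridge penalty on the mean and log-scales with total weight $n\lambda_n\le1/100$.
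\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and prior literature}

The folded normal and the Gaussian mixture are both identified only up to a finite group, but their likelihoods differ at the boundary. In a mixture, a component variance can collapse and send the likelihood to infinity \cite{Day}. In the univariate folded normal this cannot happen on a nondegenerate sample, and Mallik \cite[Theorem 3.10]{Mallik} uses that fact to prove orbit-Hausdorff consistency of the unrestricted maximum likelihood estimator (MLE). Section 5.5 of that paper proposes that the same arguments carry over to $\R^d$. We ask how far such an extension can be made uniform in $d$, and we answer the question at the simplest true parameter, the standard Gaussian. The MLE needs a sample of order $d^5$, compared with $d^2$ when the signs are observed. Just below this threshold variance collapse reappears, now at the global maximum of a bounded likelihood.

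The folded normal goes back to \cite{Leone}. Its multivariate version, including moments and estimation, is studied in \cite{CC,KR,Liu}, and Abas \cite{Abas} identifies the centered model from low-order moments under a condition on the correlation graph. For univariate normal mixtures with an unknown common variance, the slow $n^{-1/8}$ behavior at a single Gaussian is known \cite{ChenChen,Dwivedi}. The second of these papers also gives dimension-dependent bounds, for one global sign and an isotropic covariance. We know of no earlier upper or lower bound on the dimension dependence of the folded normal MLE.

Several of our tools are borrowed. The scale $2^{-d}$ is that of random number partitioning \cite{KKLO}; see \cite{Kizildag} for a planted version. Hermite expansions of Gaussians averaged over a large finite group are discussed, for permutations, in \cite{HNW}. Our truncated second moment argument follows the soft-covering method of information theory \cite{HanVerdu}. The Hellinger localization and the chaining follow standard likelihood theory \cite{vdG}.

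\paragraph{Contributions.}
For data from the folded standard Gaussian and $d\to\infty$, we prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A likelihood gain from collapse. For $d^3\le n\le d^5$, some Gaussian with one very thin direction beats the truth in log-likelihood by at least $(\log2-o(1))d^2-11n/(64d^3)$ (Theorem \ref{thm:gain}).
\item A ceiling without collapse. Candidate maximizers near the truth gain at most $(\frac14+\frac12\log2+o(1))d^2$. When $d^{5-\delta}\le n\le d^5$ and $0<\delta\le1/5$, so do all candidates with eigenvalues above $\exp(-d^{1-3\delta})$ (Theorem \ref{thm:ceiling}). Since $\log2>1/2$, the gain exceeds the ceiling when $n/d^5$ is small.
\item A matching upper bound with no logarithmic loss, which gives consistency whenever $n/d^5\to\infty$ (Proposition \ref{prop:nolog}).
\end{enumerate}

\section{The multivariate folded normal: orbits and main theorem}\label{sec:model}

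This section defines the estimator, states the main theorem, and lists the inequalities that we use without proof.

\subsection{Model, symmetry, and criteria}

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma$ positive definite. We always write $A:=\Sigma-I$. Let $\varphi_\theta$ be the $N(\mu,\Sigma)$ density, with probability $\Pp_\theta$ and expectation $\E_\theta$. The true parameter is $\theta_0=(0,I)$, with density $\varphi$ and law $\gamma$. We observe the coordinatewise absolute values of i.i.d.\ vectors $X_1,\dots,X_n\sim\gamma$.

The $2^d$ diagonal sign matrices $D$ act by $D\theta=(D\mu,D\Sigma D)$. This action is isometric for the Euclidean metric
\[
\dist(\theta,\theta')^2:=|\mu-\mu'|^2+\|\Sigma-\Sigma'\|_F^2 .
\]
It fixes $\theta_0$. The orbit-Hausdorff distance from a set of parameters to $[\theta_0]$ is therefore the supremum of $\dist(\theta,\theta_0)$ over that set.

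Let $\Sym u(x):=\E_D\,u(Dx)$ with $D$ uniform, and put
\[
\ell_\theta:=\frac{\varphi_\theta}{\varphi},\qquad L_\theta:=\Sym\ell_\theta,\qquad \Lambda(\theta):=\sum_{i=1}^n\log L_\theta(X_i).
\]
Then $\Lambda(\theta)$ is the folded log-likelihood at $\theta$ minus its value at $\theta_0$. With $\sigma_1^2,\dots,\sigma_d^2$ the eigenvalues of $\Sigma$, the analogue of the ridge penalty in \cite{Mallik} is $g(\theta):=|\mu|^2+\sum_j(\log\sigma_j)^2$. Define
\[
\widehat\Theta_n:=\operatorname*{arg\,max}_{\theta\in\Theta}\ \{\Lambda(\theta)-n\lambda_ng(\theta)\}.
\]
The choice $\lambda_n=0$ gives the set of MLEs.

\begin{theorem}[Collapse and the consistency threshold]\label{thm:main}
Let $d\to\infty$, $n=n(d)\ge d^3$ and $0\le n\lambda_n\le1/100$. With probability tending to one under $\theta_0$, the set $\widehat\Theta_n$ is nonempty and each of its elements $\hat\theta=(\hat\mu,\hat\Sigma)$ has the following properties.
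\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $n\le d^5/2$, then $\dist(\hat\theta,\theta_0)>1/2$.
\item If $d^{5-\delta}\le n\le d^5/2$ for a fixed $\delta\in(0,1/5]$, then
\[
e^{-5d}\le\lambda_{\min}(\hat\Sigma)\le\exp(-d^{1-3\delta}).
\]
\item If $d^5\le n\le d^6$, then $|\hat\mu|^2+\|\hat\Sigma-I\|_F\le C(d^5/n)^{1/4}$ for an absolute constant $C$. If $n>d^6$, the same holds with $d^5\log n$ in place of $d^5$.
\end{enumerate}
In particular, $\widehat\Theta_n$ is orbit-Hausdorff consistent whenever $n/d^5\to\infty$.
\end{theorem}

\subsection{Conventions and standard inequalities}

All statements are for large $d$, and ``whp'' means with probability tending to one. The positive constants $c,C$ are absolute and may change from line to line. The $o(\cdot)$ terms are deterministic and uniform in $\theta$. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for norms and inner products of functions under $\gamma$, $|\cdot|_p$ for vector norms, and $\circ$ for entrywise products of vectors or matrices. The Hermite polynomials $\He_\alpha$ are normalized by $\|\He_\alpha\|_2^2=\alpha!$. We fix
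\[
b:=(\log d)^{-2},\qquad r:=\exp(-\log^2d).
\]

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Hypercontractivity} \cite{Janson}. For $p\ge2$, the $L^p$ norm of a polynomial of degree $k$ in a Gaussian vector is at most $(p-1)^{k/2}$ times its $L^2$ norm.
\item \emph{Vector Hoeffding} \cite{Pinelis}. For Euclidean vectors $y_j$ and independent uniform signs $s_j$, $\Pp(|\sum s_jy_j|>t)\le2\exp(-t^2/(2\sum|y_j|^2))$.
\item \emph{Hanson--Wright} \cite{RV}. If $s$ is a vector of independent uniform signs or standard normals, then $\Pp(|s^\top Qs-\tr Q|>t)\le2\exp(-ct/\|Q\|_F)$ for $t\ge\|Q\|_F$.
\item \emph{Bernstein} \cite{BLM}. If $\|u\|_k^k\le k!\,vB^{k-2}/2$ for all integers $k\ge2$, then $|\sum_iu(X_i)-n\int u\,d\gamma|\le\sqrt{2nvt}+Bt$ with probability at least $1-2e^{-t}$. For bounded $u$ one may take $v=\|u\|_2^2$ and $B=\|u\|_\infty$.
\item \emph{Matrix Chernoff} \cite{Tropp}. If $\psi_1,\dots,\psi_n\in\R^m$ are i.i.d.\ with $|\psi_i|^2\le B$ and $\E\psi_i\psi_i^\top\preceq I$, then $\sum\psi_i\psi_i^\top\preceq2nI$ with probability at least $1-me^{-n/(3B)}$.
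\end{enumerate}

\section{Existence and localization: nets, moments, and sign graphs}\label{sec:local}

This section replaces the maximizers by points of a finite deterministic set and describes the geometry of that set. We assume $n\ge d^3$ and $0\le n\lambda_n\le1/100$.

\subsection{Reduction to a net}

Eigenvalues may be exponentially small, so a Euclidean net would be too large. We use a net that is adapted to the affine group.

\begin{lemma}[Existence and an affine net]\label{lem:net}
There is a deterministic set $\cN\subset\{\theta\in\Theta:|\mu|\le d\}$ with
\begin{equation}\label{eq:count}
\log\#\{\theta\in\cN:\det\Sigma\ge e^{-2t}\}\le Cd^2\log n+(d+1)t\qquad(t\ge0)
\end{equation}
for which the following holds whp. The set $\widehat\Theta_n$ is nonempty, and each $\hat\theta\in\widehat\Theta_n$ has a net point $\theta\in\cN$ with
\[
\Lambda(\theta)\ge\Lambda(\hat\theta)-1\ge-1,\qquad\dist(\theta,\hat\theta)\le1/n,\qquad\tfrac12\hat\Sigma\preceq\Sigma\preceq2\hat\Sigma .
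\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (existence and a priori bounds).}
The function $e^{\Lambda(\theta)}$ is the average of $\prod_i\ell_\theta(D_iX_i)$ over $D_1,\dots,D_n$. Almost surely each of these signed samples spans $\R^d$ affinely, so each product tends to zero as $\theta$ leaves the compact subsets of $\Theta$. Since $g$ is continuous and nonnegative, a maximizer $\hat\theta$ exists. Comparison with $\theta_0$ gives $\Lambda(\hat\theta)\ge0$.

Let $\hat\E$ be the expectation over $x=DX_i$, where $i$ is uniform and $D$ has conditional weights proportional to $\ell_{\hat\theta}(DX_i)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Lambda(\theta)-\Lambda(\hat\theta)\ge n\,\hat\E\log(\varphi_\theta/\varphi_{\hat\theta}).
\end{equation}
Hence $\hat\theta$ maximizes $\hat\E\log\varphi_\theta-\lambda_ng(\theta)$. With $u_j$ the unit eigenvectors of $\hat\Sigma$, the first-order conditions are
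\[
\hat\mu=(I+2\lambda_n\hat\Sigma)^{-1}\hat\E x,\qquad\hat\E\big(u_j\cdot(x-\hat\mu)\big)^2=\hat\sigma_j^2(1+2\lambda_n\log\hat\sigma_j).
\]
Whp $\hat\E|x|^2=n^{-1}\sum|X_i|^2\le2d$. It follows that $|\hat\mu|^2\le2d$, that $\hat\sigma_j^2\le8d$, and that $\hat\E|z|^2\le2d$ for $z=\hat\Sigma^{-1/2}(x-\hat\mu)$.

\smallskip\noindent\textbf{Step 2 (packing).}
Regard a pair $(\mu,B)$ with $B$ invertible as the affine map $z\mapsto\mu+Bz$, and associate with it the parameter $(\mu,BB^\top)$. Let $\eta=n^{-3}$ and $W_\eta=\{(e,I+H):|e|\le\eta,\ \|H\|_\op\le\eta\}$. Among the maps with $|\mu|\le d$ and $\|B\|_\op\le d$, choose a maximal family for which the translates $(\mu,B)W_\eta=\{(\mu+Be,B+BH)\}$ are disjoint. Let $\cN$ be the set of associated parameters.

If $v_0$ is the volume of $W_1$, a translate has volume $|\det B|^{d+1}\eta^{d^2+d}v_0$. All translates lie in a set of volume $(2d)^{d^2+d}v_0$. This proves \eqref{eq:count}.

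By maximality, some member of the family lies in $(\hat\mu,\hat\Sigma^{1/2})W_\eta W_\eta^{-1}\subset(\hat\mu,\hat\Sigma^{1/2})W_{3\eta}$. Its parameter $\theta$ satisfies the last two assertions, and $|\log(\varphi_\theta/\varphi_{\hat\theta})|\le C\eta(d+|z|^2)$. The first assertion now follows from \eqref{eq:jensen}.
\end{proof}

\subsection{Low-order moments and the sign graph}

Let $h(\theta):=\|\sqrt{L_\theta}-1\|_2$ be the Hellinger distance between the folded laws of $\theta$ and $\theta_0$. Define
\[
m_j:=A_{jj}+\mu_j^2,\qquad c_{ij}:=A_{ij}(A_{ij}+2\mu_i\mu_j)\quad(i\ne j),
\]
\[
\cM(h):=\Big\{\theta\in\Theta:\ \sum_jm_j^2+\sum_j\mu_j^8+\sum_{i\ne j}c_{ij}^2\le h^2\Big\}.
\]
Let $V$ be the span of $\He_2(x_j)$, $\He_4(x_j)$ and $\He_2(x_i)\He_2(x_j)$ for $i<j$. Its dimension is $d(d+3)/2$. Under $\Pp_\theta$ these polynomials have means
\begin{equation}\label{eq:means}
m_j,\qquad3m_j^2-2\mu_j^4,\qquad m_im_j+2c_{ij}.
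\end{equation}

\begin{lemma}[Hellinger distance controls the moments]\label{lem:moments}
If $h(\theta)\le c$, then $\theta\in\cM(Ch(\theta))$.
\end{lemma}

\begin{proof}
Take $q\in V$ with $\|q\|_2=1$. By (T1) and the Paley--Zygmund inequality, the event $\{q^2\ge\E_\theta q^2/2\}$ has $\Pp_\theta$-probability at least an absolute constant $2p_0$. This event is sign invariant, so its $\gamma$-measure is at least $p_0$ when $h(\theta)\le p_0$. Markov's inequality then gives $\E_\theta q^2\le2/p_0$. Therefore
\[
|\E_\theta q|=\Big|\int q\,(L_\theta-1)\,d\gamma\Big|\le h(\theta)\,\|q(\sqrt{L_\theta}+1)\|_2\le Ch(\theta).
\]
Taking the supremum over $q$, the squares of the quantities in \eqref{eq:means} sum to at most $Ch(\theta)^2$. This bounds $\sum m_j^2$, and then $\sum\mu_j^8$ and $\sum c_{ij}^2$.
\end{proof}

When $c_{ij}$ is small, $A_{ij}$ is close to $0$ or to $-2\mu_i\mu_j$. The \emph{sign graph} $\Gamma$ of $\theta$ has an edge $ij$ when $A_{ij}$ is strictly closer to the second value. Define $A^0=A^0(\mu,\Gamma)$ and $E$ by
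\[
A^0_{jj}:=-\mu_j^2,\qquad A^0_{ij}:=-2\mu_i\mu_j\one\{ij\in\Gamma\}\quad(i\ne j),\qquad E:=A-A^0 .
\]

\begin{lemma}[Approximation by the sign graph]\label{lem:graph}
Let $\theta\in\cM(h)$ with $h\le1$, and put $\nu=\mu\circ\mu$. Then
\begin{gather}
\tr(E\circ E)\le h^2,\qquad\|E\circ E\|_F\le h,\qquad\nu^\top(E\circ E)\nu\le h^2,\label{eq:E}\\
\|E\|_F^2\le dh,\qquad|\mu|_4^4\le\min\{\sqrt d\,h,\ |\mu|^{4/3}h^{2/3}\},\qquad|\mu|^2+\|A\|_F\le4d^{3/4}h^{1/2}.\label{eq:size}
\end{gather}
\end{lemma}

\begin{proof}
For $i\ne j$, $|c_{ij}|$ is the product of the distances from $A_{ij}$ to $0$ and to $-2\mu_i\mu_j$. The smaller distance is $|E_{ij}|$, and the larger is at least $\max\{|E_{ij}|,|\mu_i\mu_j|\}$. Together with $E_{jj}=m_j$ and $|m_j|,|\mu_j|\le1$, this gives \eqref{eq:E}. The bounds \eqref{eq:size} follow from H\"older's inequality, $\sum\mu_j^8\le h^2$ and $\|A^0\|_F\le2|\mu|^2$.
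\end{proof}

\begin{proposition}[Localization]\label{prop:local}
For a large absolute constant $C_0$, put $h_n:=C_0\,d\sqrt{(\log n)/n}$ and
\[
\cS:=\{\theta\in\cN\cap\cM(h_n):\ h(\theta)\le h_n,\ \det\Sigma\ge e^{-4d}\}.
\]
Then $\log|\cS|\le Cd^2\log n$, and whp every $\theta\in\cN$ with $\Lambda(\theta)\ge-1$ lies in $\cS$.
\end{proposition}

\begin{proof}
Markov's inequality gives $\Pp(\Lambda(\theta)\ge-1)\le2(\int\sqrt{L_\theta}\,d\gamma)^n$. By subadditivity of the square root and $\varphi\le(2\pi)^{-d/2}$,
\[
\int\sqrt{L_\theta}\,d\gamma\le2^{d/2}\int\sqrt{\varphi_\theta\varphi}\le2^d(\det\Sigma)^{1/4}.
\]
If $\det\Sigma=e^{-2t}$ with $t\ge2d$, this is at most $e^{-t/7}$. Summing over unit intervals of $t$ and using \eqref{eq:count} excludes all such net points. At most $\exp(Cd^2\log n)$ points remain. For these, use $\int\sqrt{L_\theta}\,d\gamma=1-h(\theta)^2/2$, a union bound, and Lemma \ref{lem:moments}.
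\end{proof}

Two points of $\cS$ belong to the same \emph{class} if they have the same sign graph and their means lie in the same cube of a fixed grid of mesh $r$. The number of classes is at most
\begin{equation}\label{eq:classes}
2^{\binom d2}(3d/r)^d=\exp\big((\tfrac12\log2+o(1))d^2\big).
\end{equation}

\section{Parameters without collapse: Hermite approximation and a likelihood ceiling}\label{sec:ceiling}

This section bounds the likelihood at parameters that are near the truth or have no very small eigenvalue. We assume $d^3\le n\le d^5$, so that $\log n\asymp\log d$. We fix one of the following two settings, and call $\theta$ \emph{tame} if it satisfies the stated conditions.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item $\delta=1/20$, $\theta\in\cM(d^{-1/2}\log d)$ and $\dist(\theta,\theta_0)\le0.6$.
\item $\delta\in(0,1/5]$ is fixed, $\theta\in\cM(d^{(\delta-3)/2}\log d)$ and $\lambda_{\min}(\Sigma)\ge\exp(-2d^{1-3\delta})$.
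\end{enumerate}
Put $K:=\lceil d^\delta\rceil$ and $R:=d^{\delta/3}$. For $\theta\in\cM(h)$ write $a:=h+|\mu|_4^4$. With $h$ at most the radius in (A) or (B), Lemma \ref{lem:graph} gives $a\le Cd^{-1/3}\log d$ in (A) and $a\le2d^{\delta/2-1}\log d$ in (B). In both settings,
\begin{equation}\label{eq:tame}
K^4a\le d^{-1/12},\qquad|\mu|^2+\|A\|_F=o(R).
\end{equation}

\subsection{Hermite components}

For a symmetric matrix $A$, define
\[
w_\alpha(\mu,A):=\partial_t^\alpha\,e^{t\cdot\mu+t^\top At/2}\big|_{t=0},\qquad H_k(\mu,A):=\sum_{|\beta|=k}\frac{w_{2\beta}(\mu,A)}{(2\beta)!}\He_{2\beta}.
\]
Then $\E_\theta\He_\alpha=w_\alpha(\mu,A)$. Symmetrization keeps exactly the multi-indices with even entries, so $H_k(\theta):=H_k(\mu,A)$ is the Hermite component of $L_\theta$ of degree $2k$. Put $P_\theta:=1+\sum_{k=1}^KH_k(\theta)$.

\begin{lemma}[Size of the Hermite components]\label{lem:wick}
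If $\theta\in\cM(h)$ and $a\le1$, then for all $k\ge1$,
\[
\|H_k(\mu,A)\|_2\le(Ck)^ka^{k/2},\qquad\|H_k(\mu,A)-H_k(\mu,A^0)\|_2\le(Ck)^kh\,a^{k/2-1}.
\]
\end{lemma}

\begin{proof}
The norm of $H_k$ is at most the Euclidean norm of the array $(w_{2e_{j_1}+\dots+2e_{j_k}})_{j_1,\dots,j_k}$, and likewise for the difference. Attach two half-edges to each of $k$ vertices labelled $j_1,\dots,j_k$. By Wick's formula, an entry of the array is a sum over the at most $(8k)^k$ ways to pair some of the half-edges. A pair contributes the corresponding entry of $A$, and an unpaired half-edge contributes the corresponding entry of $\mu$.

Expand $A=A^0+E$ on every edge. Using $|A^0_{ij}|\le2|\mu_i||\mu_j|$, replace each $A^0$-edge by two unpaired half-edges. These two steps cost a factor of at most $4^k$. The remaining $E$-edges form paths and cycles, and the sum over labels of a squared term factorizes over these components.

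An isolated vertex contributes $|\mu|_4^4\le a$. A path on $l\ge2$ vertices contributes $\nu^\top(E\circ E)^{l-1}\nu$. By \eqref{eq:E}, this is at most $h^2$ for $l=2$ and at most $ah^{l-1}$ for $l\ge3$. A cycle on $l\ge1$ vertices contributes $\tr(E\circ E)^l\le h^{\max\{l,2\}}$. So every component with $l$ vertices and at least one edge contributes at most $h^2a^{l-2}\le a^l$. Every term of the difference contains such a component. The triangle inequality finishes the proof.
\end{proof}

For tame $\theta$, Lemma \ref{lem:wick}, (T1) and \eqref{eq:tame} give
\begin{equation}\label{eq:LK}
\sum_{k=1}^K\|H_k(\theta)\|_K\le\sum_{k\ge1}(CK^2\sqrt a)^k\le Cd^{-1/24}.
\end{equation}
By the Markov and Cauchy--Schwarz inequalities, any $u$ with $\|u\|_K\le Cd^{-1/24}$ satisfies
\begin{equation}\label{eq:tails}
\gamma(|u|>b)\le e^{-K},\qquad\|u\one_U\|_2\le\gamma(U)^{1/4}\quad\text{for every Borel set }U.
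\end{equation}

In setting (B) the function $L_\theta$ need not lie in $L^2(\gamma)$. It is nevertheless very close to $P_\theta$.

\begin{lemma}[Polynomial approximation]\label{lem:approx}
If $\theta$ is tame, then $\|L_\theta-P_\theta\|_1\le Ce^{-K/3}$.
\end{lemma}

\begin{proof}
Write $\theta_z=(z\mu,I+z^2A)$, whose Hermite moments are $z^{|\alpha|}w_\alpha$. In setting (A) take $z^2=3/2$. Then $\|z^2A\|_F\le0.9$ and $|z\mu|\le1$, so $\|\ell_{\theta_z}\|_2\le C$. Parseval's identity gives $\|L_\theta-P_\theta\|_2\le C(2/3)^K$, which suffices. We turn to (B).

\smallskip\noindent\textbf{Step 1 (most signs are good).}
Call $D=\mathrm{diag}(s)$ \emph{good} if
\[
\max\{\|ADA\|_F,\ |AD\mu|,\ |\mu^\top D\mu|,\ |\tr(ADAD)|\}\le1/R.
\]
Lemma \ref{lem:graph} gives $\|A\circ A\|_F+\tr(A\circ A)\le Ca$. Let $y_j$ be the rows of the $d\times(d+1)$ matrix $[A,\mu]$. Then $ADA$, $AD\mu$ and $\mu^\top D\mu$ are blocks of $\sum_js_jy_jy_j^\top$, and
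\[
\sum_j|y_j|^4\le2d\|A\circ A\|_F^2+2a\le Cd^{\delta-1}\log^2d .
\]
Also $\tr(ADAD)=s^\top(A\circ A)s$. By (T2) and (T3), $D$ is bad with probability at most $4\exp(-cd^{1-5\delta/3}/\log^2d)\le\exp(-d^{1-2\delta})$.

\smallskip\noindent\textbf{Step 2 (the overlap for good signs).}
Fix a good $D$. Put $\mu'=D\mu$, $A'=DAD$, $M=AA'$ and $N_z=(I-z^2M)^{-1}$. For $0\le z\le1$, the symmetric matrix
\[
(I+z^2A)^{-1}+(I+A')^{-1}-I=(I+z^2A)^{-1}(I-z^2M)(I+A')^{-1}
\]
is nonsingular. It is positive definite at $z=0$, hence throughout. So $F(z):=\langle\ell_{\theta_z},\ell_{D\theta}\rangle$ is finite, and Gaussian integration gives
\[
\log F(z)=-\tfrac12\log\det(I-z^2M)+z\,\mu'^\top N_z\mu+\tfrac{z^2}2\big(\mu^\top A'N_z\mu+\mu'^\top N_zA\mu'\big).
\]
We have $\|M\|_F,|\tr M|,|\mu\cdot\mu'|,|A'\mu|,|A\mu'|\le1/R$ and $|\mu|^2=o(R)$. The right side is therefore analytic and $o(1)$ on the complex disc $|z|\le2$. By Cauchy's estimate, the Taylor coefficients $F_j$ of $F$ satisfy
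\[
F(1)\le\sum_{j\le2K}F_j+C4^{-K}.
\]
For small real $z$, the same Gaussian formula gives $F(z^2)=\langle\ell_{\theta_z},\ell_{D\theta_z}\rangle$, with both factors in $L^2(\gamma)$. Hence $F_j=\sum_{|\alpha|=j}s^\alpha w_\alpha^2/\alpha!$. Use this expression to define $F_j$ for bad $D$ as well. Then $\E_D\sum_{j\le2K}F_j=\|P_\theta\|_2^2$.

Let $\Psi=\sum_{|\alpha|\le2K}\He_\alpha^2/\alpha!$. The bound $|\He_\alpha(x)|\le(|x|+\sqrt{2K})^{|\alpha|}$ gives $\E_\theta\Psi\le d^{CK}$. Consequently $|\sum_{j\le2K}F_j|\le d^{CK}$ for every $D$, and $\E_\theta P_\theta^2\le\|P_\theta\|_2^2\,\E_\theta\Psi\le d^{CK}$.

\smallskip\noindent\textbf{Step 3 (truncation).}
Let $T=R^2d^{1-3\delta}=d^{1-7\delta/3}$. For $Z\sim\gamma$,
\[
\log\ell_\theta(\mu+\Sigma^{1/2}Z)=\tfrac12\big(|\mu|^2+\tr A-\log\det\Sigma\big)+\mu^\top\Sigma^{1/2}Z+\tfrac12(Z^\top AZ-\tr A).
\]
By the eigenvalue bound in (B), the first term is at most $|\mu|^2+Cd^{1-3\delta}\|A\|_F^2=o(T)$. The second is Gaussian with variance at most $R^2$. Applying (T3) to the third,
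\[
\Pp_\theta(\ell_\theta>e^T)\le Ce^{-cT/R}\le e^{-K^2}.
\]
Put $\ell'=\ell_\theta\one\{\ell_\theta\le e^T\}$ and $L'=\Sym\ell'$. Then $\|L_\theta-L'\|_1\le e^{-K^2}$. The integral $\int\ell'(x)\ell'(Dx)\,d\gamma$ is at most $F(1)$ for good $D$ and at most $e^T$ for all $D$. Averaging over $D$,
\[
\|L'\|_2^2\le\|P_\theta\|_2^2+C4^{-K}+(e^T+d^{CK})e^{-d^{1-2\delta}}\le\|P_\theta\|_2^2+C4^{-K}.
\]
Finally, $\langle L',P_\theta\rangle=\|P_\theta\|_2^2-\E_\theta[P_\theta\one\{\ell_\theta>e^T\}]$, and the last term has size at most $d^{CK}e^{-K^2/2}$. Thus $\|L'-P_\theta\|_2\le C2^{-K}$.
\end{proof}

\subsection{The ceiling}

Let $\cT$ be the set of tame points of $\cS$. We first show that a small set of observations cannot contribute at order $d^2$.

\begin{lemma}[Few observations contribute little]\label{lem:few}
Let $N=\lceil d^2(\log d)^2/K\rceil$. Whp, $\sum_{i\in J}\log L_\theta(X_i)\le o(d^2)$ for all $\theta\in\cT$ and all $J\subset\{1,\dots,n\}$ with $|J|\le N$.
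\end{lemma}

\begin{proof}
There are $\exp(o(d^2))$ sets $J$. Put $p=\log^2d$. Split $\R^d$ into the span of the eigenvectors of $A$ whose eigenvalues exceed $1/(2p)$ in absolute value, and its orthogonal complement. The first space has dimension $k\le4p^2R^2$. Projecting $\mu$ and $A$ onto the two spaces gives parameters $\theta_1,\theta_2$ with $\ell_\theta=\ell_{\theta_1}\ell_{\theta_2}$, and the two factors are independent under $\gamma$. By H\"older's inequality,
\[
L_\theta\le L_{\theta_1}^{1-1/p}Q_\theta^{1/p},\qquad Q_\theta:=\Sym(\ell_{\theta_1}\ell_{\theta_2}^p).
\]
In one dimension, the likelihood ratio of $N(m,1+\alpha)$ has $p$-th moment
\[
(1+\alpha)^{-(p-1)/2}\big(1-(p-1)\alpha\big)^{-1/2}\exp\frac{p(p-1)m^2}{2(1-(p-1)\alpha)},
\]
which is at most $\exp(Cp^2(\alpha^2+m^2))$ for $|\alpha|\le1/(2p)$. Hence $\int Q_\theta\,d\gamma\le\exp(Cp^2R^2)$. By Markov's inequality and a union bound over $(\theta,J)$, whp
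\[
\frac1p\sum_{i\in J}\log Q_\theta(X_i)\le CpR^2N+\frac{Cd^2\log d}p=o(d^2).
\]

Now round the mean of $\theta_1$, and its $k$ eigenvalues and eigenvectors, to accuracy $\exp(-5d^{1-3\delta})$. The number of outcomes is at most $\exp(C(k+1)d^{2-3\delta})=\exp(o(d^2))$. In both settings $\lambda_{\min}(\Sigma)\ge\exp(-2d^{1-3\delta})$. So the rounded covariance is positive definite, and rounding changes $\log\ell_{\theta_1}$ by at most $1$ on $\{|x|\le d\}$. This ball contains all $X_i$ whp. A second use of Markov's inequality, with a union bound over the outcomes and $J$, gives $\sum_{i\in J}\log L_{\theta_1}(X_i)\le N+o(d^2)=o(d^2)$.
\end{proof}

\begin{theorem}[Likelihood ceiling]\label{thm:ceiling}
Let $d^3\le n\le d^5$. In either setting, whp every $\theta\in\cT$ satisfies
\[
\Lambda(\theta)\le\Big(\frac14+\frac{\log2}2+o(1)\Big)d^2 .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (decomposition).}
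Choose a representative $\tilde\theta\in\cT$ in each class that meets $\cT$. For $\theta\in\cT$ in that class, write $P_\theta=1+q+f+e$, where
\[
q=H_1(\theta)+H_2(\theta)\in V,\qquad f=\sum_{k=3}^KH_k(\tilde\theta),\qquad e=\sum_{k=3}^K\big(H_k(\theta)-H_k(\tilde\theta)\big).
\]
The three functions have mean zero, $q$ is orthogonal to $f$, and $f$ depends only on the class.

The terms of $e$ with $k>100$ have total norm at most $Cd^{-4}$, as in \eqref{eq:LK}. For $k\le100$, the coefficients of $H_k(\mu,A^0(\mu,\Gamma))$ are polynomials in $\mu$ of bounded degree, so this function varies by at most $d^Cr$ in $L^2(\gamma)$ within a class. Since $h_n\ge d^{-3/2}$, the second bound of Lemma \ref{lem:wick} gives
\[
\|e\|_2\le Ch_nd^{-1/24}.
\]

Let $U_\theta$ be the set where $|L_\theta-P_\theta|>1/n$ or $\max\{|q|,|f|,|e|\}>b$. By Lemma \ref{lem:approx} and \eqref{eq:tails}, $\gamma(U_\theta)\le e^{-K/4}$. Outside $U_\theta$ we have $|P_\theta-1|\le3|\sqrt{L_\theta}-1|+1/n$. With \eqref{eq:tails} and $h(\theta)\le h_n$, this gives $\|P_\theta-1\|_2\le4h_n$. The same holds for $\tilde\theta$, so $\|q\|_2,\|f\|_2\le4h_n$. Recall that $nh_n^2\le Cd^2\log d$.

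\smallskip\noindent\textbf{Step 2 (quadratic expansion).}
The probability that $U_\theta$ contains at least $N$ observations is at most $(ne^{-K/4})^N\le\exp(-d^2(\log d)^2/5)$. So whp this happens for no $\theta\in\cT$.

Put $\bar q=q\one\{|q|\le b\}$, define $\bar f$ and $\bar e$ in the same way, and let $u=\bar q+\bar f+\bar e$. Each truncation changes the function by at most $e^{-K/4}$ in $L^2(\gamma)$. Outside $U_\theta$,
\[
\log L_\theta\le u-(\tfrac12-b)u^2+2/n.
\]
For the observations inside $U_\theta$ we use Lemma \ref{lem:few} and $|u|\le3b$. This yields
\[
\Lambda(\theta)\le\sum_iu(X_i)-(\tfrac12-b)\sum_iu(X_i)^2+o(d^2).
\]
Apply (T4) with $t=Cd^2\log d$ to $\bar e$ and to $u^2$, noting that $\|u^2\|_2\le Cbh_n$ and $bt=o(d^2)$. Whp, for all $\theta\in\cT$, we get $\sum\bar e(X_i)=o(d^2)$ and $\sum u(X_i)^2=n\|q\|_2^2+n\|f\|_2^2+o(d^2)$. Therefore
\begin{equation}\label{eq:split}
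\Lambda(\theta)\le\Big[\sum_i\bar f(X_i)-\frac n2\|f\|_2^2\Big]+\Big[\sum_i\bar q(X_i)-\frac n2\|q\|_2^2\Big]+o(d^2).
\end{equation}

\smallskip\noindent\textbf{Step 3 (the sign graph).}
We have $\int e^{\bar f}d\gamma\le\exp(e^{-K/4}+(\frac12+b)\|f\|_2^2)$. By Markov's inequality and \eqref{eq:classes}, whp the first bracket in \eqref{eq:split} is at most $(\frac12\log2+o(1))d^2$ for every class.

\smallskip\noindent\textbf{Step 4 (the linear part).}
Let $\psi$ be the vector of normalized Hermite polynomials spanning $V$. Put $m=\dim V$ and $Z=n^{-1/2}\sum\psi(X_i)$. Then $\E|Z|^2=m$, and by (T1), $\mathrm{Var}|Z|^2\le2m+\E|\psi|^4/n\le2m+Cm^2/n$. So whp, for all $q\in V$,
\[
\sum_iq(X_i)-\frac n2\|q\|_2^2\le\frac12|Z|^2\le\Big(\frac14+o(1)\Big)d^2 .
\]
Whp $\max_i|\psi(X_i)|^2\le d^2\log^5d$. Applying (T5) to the vectors truncated at this level gives $\sum q(X_i)^2\le2n\|q\|_2^2$ for all $q\in V$. As $q$ and $\bar q$ differ at no more than $N$ observations,
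\[
\Big|\sum_i(q-\bar q)(X_i)\Big|\le\sqrt{2Nn}\,\|q\|_2=o(d^2).
\]
This bounds the second bracket by $(\frac14+o(1))d^2$.
\end{proof}

\section{Collapsed parameters: number partitioning and the likelihood gain}\label{sec:gain}

This section constructs parameters that pass the ceiling. The guiding picture is that, for a unit vector $v$ with nearly equal entries, the $2^d$ numbers $v\cdot Dx$ have spacing roughly $2^{-d}$. Folding hides a thin direction until its width approaches that scale. At that scale there are about $2^{d^2}$ distinguishable directions, and the likelihood can choose the best of them.

We assume $d^3\le n\le d^5$. Put $\tau=1/(2(d-1))$. For a unit vector $v$ and $0<\sigma\le r$, define
\[
\theta(v,\sigma):=\big(v/\sqrt2,\ (1+\tau)(I-vv^\top)+\sigma^2vv^\top\big).
\]
Let $v_*=d^{-1/2}(1,\dots,1)$ and $\theta_*=\theta(v_*,r)$, and put $G:=L_{\theta_*}$ and $\Omega:=\{|G-1|\le1/2\}$. The mean is chosen to cancel the leading part of $c_{ij}$, and $\tau$ is chosen to cancel that of $m_j$.

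\subsection{The cost of a thin direction}

\begin{lemma}[Cost of the reference parameter]\label{lem:cost}
We have $\gamma(\Omega^c)\le\exp(-d^{1/6})$, and whp
\[
\sum_i\log G(X_i)=-\frac{11}{64}\frac n{d^3}+o(d^2).
\]
\end{lemma}

\begin{proof}
At $\theta_*$ we have $\mu_j^2=1/(2d)$ and $m_j=r^2/d$. For $i\ne j$ we have $A_{ij}=-(1+\tau-r^2)/d$ and $c_{ij}=O(d^{-3})$. Thus $\theta_*\in\cM(d^{-3/2})$ with $a\le C/d$, and $\theta_*$ is tame in setting (B) with $\delta=1/5$.

By \eqref{eq:means}, $\|H_1\|_2^2=o(d^{-3})$ and
\[
\|H_2\|_2^2=\frac d{24}\Big(\frac1{2d^2}\Big)^2+O(d^{-4})=\frac{1+o(1)}{96d^3}.
\]
For distinct $i,j,k$, Wick's formula gives
\[
w_{2e_i+2e_j+2e_k}=m_1^3+6m_1c_{12}+8A_{12}^3+24\mu_1^2A_{12}^2=(4+o(1))d^{-3}.
\]
The other $O(d^2)$ coefficients of $H_3$ are $O(d^{-3})$. Hence $\|H_3\|_2^2=\binom d3\frac{16}{8d^6}(1+o(1))=\frac{1+o(1)}{3d^3}$. Lemma \ref{lem:wick} gives $\sum_{k=4}^K\|H_k\|_2=O(d^{-2})$. So $u=P_{\theta_*}-1$ satisfies
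\[
\|u\|_2^2=\Big(\frac{11}{32}+o(1)\Big)d^{-3}.
\]
Applying (T1) to each component also gives $\|u\|_4=O(d^{-3/2})$.

By Lemma \ref{lem:approx} and \eqref{eq:tails}, we have $|G-1-u|\le1/n$ and $|u|\le b$ outside a set of measure $e^{-K/4}$. This proves the first claim. It also shows that whp $\log G=u-(\frac12+O(b))u^2+O(1/n)$ at every observation. Chebyshev's inequality for $\sum u(X_i)$ and $\sum u(X_i)^2$ gives the second claim.
\end{proof}

\subsection{Many nearly orthogonal perturbations}

Let $\cV$ be a maximal $(2^{-d}/r)$-separated subset of the spherical cap $\{|v|=1,\ |v-v_*|\le r\}$. Comparing areas gives $|\cV|\ge(cr^22^d)^{d-1}$, so
\begin{equation}\label{eq:V}
\log|\cV|\ge d^2\log2-O(d\log^2d).
\end{equation}

\begin{lemma}[Near orthogonality]\label{lem:orth}
Put $\Delta_{v,\sigma}=L_{\theta(v,\sigma)}-G$. For distinct $v,v'\in\cV$ and $\sigma,\sigma'\in(0,r]$,
\[
|\langle\Delta_{v,\sigma},\Delta_{v',\sigma'}\rangle|\le d^Cr,\qquad\|\Delta_{v,\sigma}\|_2^2\le d^Cr+C2^{-d}/\sigma,\qquad\|G\|_2\le d^C .
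\]
\end{lemma}

\begin{proof}
Let $\phi$ be the $N(0,1+\tau)$ density, and let $k_\sigma$ be the $N(1/\sqrt2,\sigma^2)$ density divided by $\phi$. Put $\kappa=(1+\tau)/(1-\tau)$. Then
\[
\varphi_{\theta(v,\sigma)}(x)=\varphi_{(0,(1+\tau)I)}(x)\,k_\sigma(v\cdot x),\qquad\varphi_{(0,(1+\tau)I)}^2/\varphi=(1-\tau^2)^{-d/2}\varphi_{(0,\kappa I)} .
\]
For any unit vectors $v,v'$ with $t=v\cdot v'\in(-1,1)$, it follows that
\[
\langle\ell_{\theta(v,\sigma)},\ell_{\theta(v',\sigma')}\rangle=(1-\tau^2)^{-d/2}\,\E\,J(t,Y,Y'),\qquad J(t,y,y'):=\frac{\phi_t(y,y')}{\phi(y)\phi(y')}.
\]
Here $Y\sim N(1/\sqrt2,\sigma^2)$ and $Y'\sim N(1/\sqrt2,\sigma'^2)$ are independent, and $\phi_t$ is the centered bivariate normal density with variances $\kappa$ and correlation $t$. We have $J\le C(1-t^2)^{-1/2}e^{(y^2+y'^2)/2}$. Also $k_\sigma\le C/\sigma$, and $k_\sigma$ has integral at most $C$ under $N(0,\kappa)$. Hence, for all $t\in[-1,1]$,
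\begin{equation}\label{eq:overlap}
\langle\ell_{\theta(v,\sigma)},\ell_{\theta(v',\sigma')}\rangle\le C\min\{(1-t^2)^{-1/2},\ 1/\sigma,\ 1/\sigma'\}.
\end{equation}
For $|t|\le1-1/d$, differentiation gives $|\nabla J|\le d^Ce^{y^2+y'^2}$.

Now let $v,v'$ be any points of the cap, and write
\[
\langle L_{\theta(v,\sigma)},L_{\theta(v',\sigma')}\rangle=\E_D\langle\ell_{\theta(v,\sigma)},\ell_{\theta(Dv',\sigma')}\rangle .
\]
If $D\ne\pm I$, then $t_D=v_*\cdot Dv_*$ satisfies $|t_D|\le1-2/d$ and $|v\cdot Dv'-t_D|\le2r$. By the gradient bound, we may replace $J(v\cdot Dv',Y,Y')$ by $J(t_D,1/\sqrt2,1/\sqrt2)$ with expected error $O(d^Cr)$. The terms with $D\ne\pm I$ therefore contribute $\beta_d+O(d^Cr)$, where $\beta_d\le d^C$ depends only on $d$.

The terms with $D=\pm I$ have total weight $2^{1-d}$. By \eqref{eq:overlap}, they contribute $O(r)$ if $v,v'$ are distinct points of $\cV$, or if one of the two functions is $G$. In every case they contribute $O(2^{-d}/\sigma)$. This bounds $\|G\|_2$. When the inner products of the differences are expanded, $\beta_d$ cancels, and the other two bounds follow.
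\end{proof}

\begin{theorem}[Likelihood gain from collapse]\label{thm:gain}
Let $d^3\le n\le d^5$. Whp there are $v\in\cV$ and $\sigma\in[2^{-d}/10,r]$ with
\[
\Lambda(\theta(v,\sigma))\ge(\log2-o(1))d^2-\frac{11}{64}\frac n{d^3}.
\]
\end{theorem}

\begin{proof}
Put $t=d^2\log2-3d^{3/2}$ and $W=\one_\Omega/G$, so that $0\le W\le2$.

\smallskip\noindent\textbf{Step 1 (choice of the width).}
For $v\in\cV$ and $\sigma\in[2^{-d}/10,r]$, let
\[
f:=WL_{\theta(v,\sigma)}=\one_\Omega+W\Delta_{v,\sigma},\qquad\mathcal I(\sigma):=\int(f\log f-f+1)\,d\gamma .
\]
By Lemma \ref{lem:orth}, $\|\Delta_{v,\sigma}\|_2$ and $\|f\|_2$ are at most $C$. The map $\sigma\mapsto f$ is continuous in $L^2(\gamma)$, so $\mathcal I$ is continuous. At $\sigma=r$, Lemmas \ref{lem:cost} and \ref{lem:orth} give $\mathcal I\le\|f-1\|_2^2=o(1/n)$.

At $\sigma=2^{-d}/10$, consider the sign-invariant set $U=\bigcup_D\{|v\cdot Dx-1/\sqrt2|\le\sigma\}$. It satisfies $\gamma(U)\le0.1$ and $\int_UL_{\theta(v,\sigma)}\,d\gamma\ge0.68$. By Cauchy--Schwarz, $\int_{\Omega^c}L_{\theta(v,\sigma)}\,d\gamma=o(1)$. Since $W\ge2/3$ on $\Omega$, we get $\int_Uf\,d\gamma\ge0.45$. Jensen's inequality on $U$ then gives $\mathcal I\ge0.45(\log4.5-1)>t/n$.

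We can therefore choose $\sigma_v$ with $n\mathcal I(\sigma_v)=t$. Write $f_v$ and $\Delta_v$ for the corresponding functions.

\smallskip\noindent\textbf{Step 2 (pruning).}
If $\|u\|_2\le C$, then fewer than $n^5$ points $v\in\cV$ have $|\langle u,\Delta_v\rangle|>n^{-2}$. Otherwise, summing over $n^5$ of them with suitable signs would give
\[
n^3\le C\Big\|\sum\pm\Delta_v\Big\|_2\le C(n^5+n^{10}d^Cr)^{1/2}\le Cn^{5/2},
\]
which is false. Delete the points with $|\langle W,\Delta_v\rangle|>n^{-2}$. Join two remaining points when $|\langle W^2\Delta_v,\Delta_{v'}\rangle|>n^{-2}$. This graph has degrees below $n^5$, so it has an independent set $\cV'$ that still satisfies \eqref{eq:V}. For distinct $v,v'\in\cV'$,
\begin{equation}\label{eq:pair}
\int f_v\,d\gamma=1+O(n^{-2}),\qquad\langle f_v,f_{v'}\rangle\le1+3n^{-2}.
\end{equation}

\smallskip\noindent\textbf{Step 3 (truncated second moment).}
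Let $F_v=\prod_if_v(X_i)$ and
\[
Z=\frac1{|\cV'|}\sum_{v\in\cV'}F_v\,\one\{|\log F_v-t|\le d^{3/2}\}.
\]
For all $y\ge0$ we have $y\log^2y\le C(\log n)(y\log y-y+1)+y^2/n^2$, as one sees by treating $y\le n^4$ and $y>n^4$ separately. Under the product measure whose marginals are proportional to $f_v\,d\gamma$, the variable $\log F_v$ therefore has mean $t+o(1)$ and variance at most $Cd^2\log d$. Chebyshev's inequality and \eqref{eq:pair} give $\E Z\to1$.

Drop the indicators in the off-diagonal terms of $Z^2$, and use them to bound $F_v$ in the diagonal terms. Then
\[
\E Z^2\le(1+3n^{-2})^n+\frac{2e^{t+d^{3/2}}}{|\cV'|}\longrightarrow1 .
\]
So $Z>0$ whp. On that event some $v$ has $\log F_v\ge t-d^{3/2}$, and in particular all $X_i$ lie in $\Omega$. Hence $\Lambda(\theta(v,\sigma_v))=\log F_v+\sum\log G(X_i)$, and Lemma \ref{lem:cost} completes the proof.
\end{proof}

\subsection{Proof of the main theorem}

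\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\hat\theta\in\widehat\Theta_n$, and let $\theta$ be its net point from Lemma \ref{lem:net}. By Proposition \ref{prop:local}, $\theta\in\cS$.

Suppose $n\le d^5/2$. The parameter in Theorem \ref{thm:gain} has $g\le((\log2)^2+o(1))d^2\le d^2/2$. Comparing penalized criteria gives
\[
\Lambda(\theta)\ge\Big(\log2-\frac{11}{128}-\frac1{200}-o(1)\Big)d^2\ge0.602\,d^2 .
\]
Since $\frac14+\frac12\log2<0.597$, Theorem \ref{thm:ceiling} shows that $\theta$ is not tame.

For $n\ge d^3$ we have $h_n\le d^{-1/2}\log d$. So (A) can fail only because $\dist(\theta,\theta_0)>0.6$, which proves (i). For $n\ge d^{5-\delta}$ we have $h_n\le d^{(\delta-3)/2}\log d$. So (B) can fail only because $\lambda_{\min}(\Sigma)<\exp(-2d^{1-3\delta})$, which proves the upper bound in (ii). For the lower bound, $\det\Sigma\ge e^{-4d}$, while by \eqref{eq:size} the product of any $d-1$ eigenvalues is at most $\exp(\sqrt d\,\|A\|_F)=e^{o(d)}$.

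For $n>d^6$, part (iii) follows from \eqref{eq:size} with $h=h_n$. For $d^5\le n\le d^6$, Proposition \ref{prop:nolog} and Lemma \ref{lem:moments} give $\theta\in\cM(Cd/\sqrt n)$, and \eqref{eq:size} applies again.
\end{proof}

\section{Discussion and further directions}

\subsection{Summary of contributions}

At the standard Gaussian, orbit-Hausdorff consistency of the folded normal MLE extends to $d=o(n^{1/5})$ and fails when $n=\lfloor d^5/2\rfloor$. At the latter sample size the smallest fitted eigenvalue is $\exp(-d^{1+o(1)})$, so the estimator fails in operator norm too. With a sufficiently large constant multiple of that sample size, Theorem \ref{thm:main}(iii) puts every fitted eigenvalue in $[1/2,3/2]$.

\begin{remark}[Each single alternative is rejected much earlier]
By Lemmas \ref{lem:moments} and \ref{lem:graph}, $\dist(\theta,\theta_0)\ge1/2$ implies $h(\theta)^2\ge cd^{-3}$. Any deterministic sequence of such parameters therefore has $\Lambda(\theta)<0$ whp once $n/d^3\to\infty$. The further factor $d^2$ is caused by maximization.
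\end{remark}

\begin{remark}[Likelihood ratio regions]
For $d^3\le n\le d^5$, Theorem \ref{thm:gain} gives $2\sup\Lambda\ge d^2$ whp. Fixed quantiles of the $\chi^2$ law with $d(d+3)/2$ degrees of freedom are $(\frac12+o(1))d^2$. The usual likelihood ratio confidence region thus covers $\theta_0$ with probability tending to zero in this range.
\end{remark}

\subsection*{Limitations and future work}

Our results concern the single true parameter $(0,I)$. They give a lower bound on the sample size needed for any guarantee over a class containing that parameter, but other parameters may need more data. Collapse is proved only for $n\ge d^{24/5}$. For $d^3\le n<d^{24/5}$ we prove only inconsistency in the Euclidean orbit metric. We do not determine whether collapse ends at a sharp value of $n/d^5$, or the least ridge weight that prevents it.

\appendix

\section{Removing the logarithm from the upper bound}

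This appendix sharpens Proposition \ref{prop:local} for $d^5\le n\le d^6$, which we assume throughout. We divide $\cS$ into $\exp(Cd^2)$ cells on which the model is almost polynomial, and then apply chaining in each cell.

\subsection{Cells and local entropy}

\begin{lemma}[Cells of small divergence]\label{lem:cells}
The set $\cS$ can be partitioned into at most $\exp(Cd^2)$ cells such that the Kullback--Leibler divergence between any two unfolded Gaussians in a cell is at most $d^{-1/3}$.
\end{lemma}

\begin{proof}
On $\cS$, \eqref{eq:size} gives $|\mu|^2+\|A\|_F\le\log d$ and $\|E\|_F\le d^{-1/4}\log d$. Start with the classes counted in \eqref{eq:classes}. Within a class, the means and the covariances differ by at most $\varepsilon=3d^{-1/4}\log d$ in Euclidean norm.

Fix one member of a class. Let $U$ be the span of the eigenvectors of its covariance with eigenvalue below $1/2$, so that $k=\dim U\le4\log^2d$. Write $x=(x',x'')\in U^\perp\times U$. For every member, the covariance of $x'$ is at least $I/3$. The divergences between the laws of $x'$ are therefore at most $C\varepsilon^2$.

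The conditional law of $x''$ is $N(u+Tx',Q)$ with $|u|,\|T\|_\op,\|Q\|_\op\le d$. Moreover $\det Q\ge e^{-4d}\exp(-\sqrt d\,\|A\|_F)\ge e^{-5d}$, so $\lambda_{\min}(Q)\ge e^{-6d}$. Subdivide the class by rounding $Q$ to accuracy $e^{-7d}$. This gives at most $\exp(Ck^2d)$ parts. In each part let $\tilde Q$ be the value of $Q$ for one member. Subdivide again by rounding the entries of $\tilde Q^{-1/2}[u,T]$, in an eigenbasis of $\tilde Q$, to accuracy $d^{-3}$. This gives at most
\[
(3d^4)^{k(d+1)}(\det\tilde Q)^{-(d+1)/2}\le\exp(Cd^2)
\]
further parts. Within a final part, the expected divergence between the conditional laws is $O(d^{-2})$. The chain rule for the divergence finishes the proof.
\end{proof}

The next lemma combines Dudley's random separation argument \cite{Dudley} with Warren's theorem \cite{Warren}. That theorem states that $M\ge m$ real polynomials of degree at most $J$ in $m$ variables take at most $(4eJM/m)^m$ sign vectors in $\{\pm1\}^M$.

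\begin{lemma}[Local entropy of a polynomial image]\label{lem:entropy}
Let $\Phi$ be a polynomial map of degree at most $J$ from $\R^m$ to a Euclidean space, and let $t>0$ and $0<\varepsilon\le1$. If $N$ points of $\Phi(\R^m)$ have norm at most $t$ and are $\varepsilon t$-separated, then $\log N\le Cm\log(2J/\varepsilon)$.
\end{lemma}

\begin{proof}
Scale so that $t=1$. For a standard Gaussian vector $(\zeta,\zeta_0)$, the signs of $\zeta\cdot u+\zeta_0$ and $\zeta\cdot u'+\zeta_0$ differ with probability $1/\pi$ times the angle between $(u,1)$ and $(u',1)$. For two of our points this is at least $c\varepsilon$. With $M=m+\lceil C\varepsilon^{-1}\log N\rceil$ independent copies, all $N$ points receive distinct sign vectors with positive probability. Warren's theorem gives $N^{1/m}\le CJ(1+\varepsilon^{-1}m^{-1}\log N)$, which implies the claim.
\end{proof}

\subsection{The Hellinger rate}

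\begin{proposition}[Localization without the logarithm]\label{prop:nolog}
Let $d^5\le n\le d^6$. Whp every $\theta'\in\cS$ with $\Lambda(\theta')\ge-1$ satisfies $h(\theta')^2\le Cd^2/n$.
\end{proposition}

\begin{proof}
In each cell choose a base point $\theta$ that minimizes $h$, and let $\theta'$ range over the cell. Put $\chi_\theta=\log((1+L_\theta)/2)$. Concavity gives $\Lambda(\theta')\le2\sum\chi_{\theta'}(X_i)$. For $y\ge0$ and $\chi=\log((1+y)/2)$ we have
\[
\chi\le\tfrac12(y-1)-c(\sqrt y-1)^2,\qquad e^{|\chi|}-1-|\chi|\le C(\sqrt y-1)^2 .
\]
The first inequality gives $\int\chi_{\theta'}\,d\gamma\le-ch(\theta')^2$. The second, with (T4), shows that whp all base points satisfy
\begin{equation}\label{eq:base}
\sum_i\chi_\theta(X_i)-n\int\chi_\theta\,d\gamma\le C\big(d\sqrt n\,h(\theta)+d^2\big).
\end{equation}

\smallskip\noindent\textbf{Step 1 (polynomial replacement).}
The function $Q=\log(\varphi_{\theta'}/\varphi_\theta)$ is a polynomial of degree at most two, with at most $d^2$ coefficients. In coordinates where $\Pp_\theta$ is standard, Lemma \ref{lem:cells} shows that $\theta'$ is within Euclidean distance $Cd^{-1/6}$ of $(0,I)$. Hence $(\E_\theta Q^2)^{1/2}\le Cd^{-1/6}$, and (T1) gives $\E_\theta\exp(d^{1/7}|Q|)\le2$.

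Define $\Pi w=\Sym(\ell_\theta w)/(1+L_\theta)$. By Jensen's inequality, $\Pi$ is a contraction from $L^s(\Pp_\theta)$ to $L^s(\gamma)$ for each $s\ge1$. Put
\[
f=\Pi(e^Q-1)=\frac{L_{\theta'}-L_\theta}{1+L_\theta},\qquad f^*=\Pi\sum_{j=1}^{70}\frac{Q^j}{j!},
\]
and let $\bar f$ be $f^*$ clipped to $[-d^{-1/8},d^{-1/8}]$. Then $\chi_{\theta'}=\chi_\theta+\log(1+f)$. With $p=\log^2d$, (T1) and the exponential moment give $\|f\|_{p^2},\|f^*\|_{p^2}\le d^{-1/7}$ and $\|f-f^*\|_p\le d^{-10}$. Since $|f^*-\bar f|\le(d^{1/8}|f^*|)^p$, we obtain
\begin{equation}\label{eq:clip}
\|f-\bar f\|_p\le2d^{-10}.
\end{equation}

This has three consequences. First, $\|(1+f)/(1+\bar f)\|_p^{pn}\le2$. By Markov's inequality and a union bound over $\cS$, whp
\begin{equation}\label{eq:replace}
\sum_i\log(1+f(X_i))\le\sum_i\log(1+\bar f(X_i))+Cd^2(\log d)/p .
\end{equation}
Second,
\begin{equation}\label{eq:mean}
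\int\log(1+\bar f)\,d\gamma\le\int\log(1+f)\,d\gamma+Cd^{-10}.
\end{equation}
Indeed, on $\{f\ge-1/2\}$ we can use \eqref{eq:clip}. The complement has measure at most $(2d^{-1/7})^p$, and there $|\log(1+f)|\le\log(1+L_\theta)\le\sqrt{L_\theta}$. Third, $\min\{|f|,1\}\le2|\sqrt{L_{\theta'}}-\sqrt{L_\theta}|$ and $h(\theta)\le h(\theta')$, so
\[
\|f^*\|_2\le4h(\theta')+Cd^{-10}.
\]

\smallskip\noindent\textbf{Step 2 (chaining).}
Fix a cell and a dyadic $t\in[d/\sqrt n,2]$. Consider the functions $u=\log(1+\bar f)$ for which $h(\theta')\le t$. They are bounded by $2d^{-1/8}$ and have $L^2(\gamma)$ norm at most $Ct$. The function $f^*$ is a polynomial of degree $70$ in the coefficients of $Q$, and the map $f^*\mapsto u$ is $2$-Lipschitz. By Lemma \ref{lem:entropy}, these functions have $L^2(\gamma)$ nets of radius $2^{-j}t$ with log-cardinality at most $C(j+1)d^2$.

Chain along these nets for $0\le j\le\lceil\log_2d\rceil$. Apply (T4) at level $C'(j+1)d^2$ to the links at scale $j$. Apply it at level $C'd^2\log d$ to the last links, of which there are at most $|\cS|$. For a large constant $C'$, the failure probability can be summed over all cells and all $t$. Adding the bounds for the links, whp
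\begin{equation}\label{eq:chain}
\sum_iu(X_i)-n\int u\,d\gamma\le Cd\sqrt n\,t+Cd^{2-1/8}\log^2d .
\end{equation}

\smallskip\noindent\textbf{Step 3 (conclusion).}
Take the least admissible $t\ge h(\theta')$. Combining \eqref{eq:base}, \eqref{eq:replace}, \eqref{eq:mean} and \eqref{eq:chain} gives
\[
-\tfrac12\le\sum_i\chi_{\theta'}(X_i)\le-cn\,h(\theta')^2+Cd\sqrt n\,h(\theta')+Cd^2 .
\]
Hence $h(\theta')^2\le Cd^2/n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abas} O. Abas. Random width and brightness: polyhedral density theory, reconstruction, and Gaussian identifiability. arXiv:2609.26202, 2026.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CC} A. K. Chakraborty and M. Chatterjee. On multivariate folded normal distribution. \emph{Sankhy\=a B}, 75:1--15, 2013.

\bibitem{ChenChen} H. Chen and J. Chen. Tests for homogeneity in normal mixtures in the presence of a structural parameter. \emph{Statistica Sinica}, 13:351--365, 2003.

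\bibitem{Day} N. E. Day. Estimating the components of a mixture of normal distributions. \emph{Biometrika}, 56:463--474, 1969.

\bibitem{Dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6:899--929, 1978.

\bibitem{Dwivedi} R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. In \emph{Proceedings of AISTATS}, 2020.

\bibitem{HanVerdu} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39:752--772, 1993.

\bibitem{HNW} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KR} R. Kan and C. Robotti. On moments of folded and truncated multivariate normal distributions. \emph{Journal of Computational and Graphical Statistics}, 26:930--934, 2017.

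\bibitem{KKLO} N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. \emph{Journal of Applied Probability}, 23:626--645, 1986.

\bibitem{Kizildag} E. C. K{\i}z{\i}lda\u{g}. Planted random number partitioning problem. arXiv:2309.15115, 2023.

\bibitem{Leone} F. C. Leone, L. S. Nelson and R. B. Nottingham. The folded normal distribution. \emph{Technometrics}, 3:543--550, 1961.

\bibitem{Liu} X. Liu, Y. Jin, Y. Yang and X. Pan. Properties and estimations of a multivariate folded normal distribution. \emph{Mathematics}, 11, 2023.

\bibitem{Mallik} K. Mallik. Orbit-Hausdorff consistency of maximum likelihood estimators for the folded normal model and finite Gaussian mixtures. arXiv:2509.12206, 2025.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.

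\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18(82), 2013.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\end{thebibliography}
\end{document}
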